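\documentclass[letterpaper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\apx}{\operatorname{apx}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\GM}{\operatorname{GM}}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Fixed Prices without the Extreme Value Condition:\\ Tight Guarantees on Average over Market Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller offers $k$ identical units at one fixed price to $n$ buyers with i.i.d.\ valuations. For distributions satisfying the extreme value condition, Correa, Livanos, Pizarro and Verdugo showed that the welfare guarantee for one unit rises from $1-1/e$ to $0.712$ as $n$ grows, and they gave the analogous bound for each $k$. We prove that the same constants hold for \emph{every} distribution with finite mean, when the approximation ratio is measured by its geometric mean over market sizes, with weight $1/n$ on size $n$. The constants are tight, and the error term is uniform in the distribution and in $k$. Under the extreme value condition the ratios converge, so their welfare theorem is a special case. Without that condition averaging is necessary: one fixed distribution returns to the classic worst case along a sequence of market sizes.

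For one unit, we attain $0.712$ in the same average sense with an explicit price that involves no tail index. We also obtain this average guarantee for revenue against Myerson's auction, for every distribution with finite mean, regular or not. The classic worst case for revenue is $1/2$.
\end{abstract}

\section{Introduction}

How much is lost by selling at a single price is one of the basic questions of mechanism design. When one item is offered to $n$ buyers with i.i.d.\ valuations, a fixed price secures a fraction $1-1/e$ of the optimal welfare, and no larger fraction can be guaranteed \cite{EHKS}. With $k$ units the tight fraction is $1-\epsilon_k$, where
\[
\epsilon_k=e^{-k}k^k/k!\le 1/\sqrt{2\pi k};
\]
see \cite{Yan,DFK,AM}. The same bounds hold for revenue when the distribution is regular. For irregular distributions the revenue guarantee drops to $1/2$ \cite{CHK,DFK}.

The hard distributions in these results depend on $n$. Correa, Livanos, Pizarro and Verdugo \cite{CLPV}, extending \cite{CPV}, fix the distribution first and let the market grow. Their main theorem improves $1-1/e$ to $0.712$, provided that the distribution satisfies the \emph{extreme value condition}, so that its normalized maxima have a limit law. This condition makes the upper tail look the same at all large scales. It excludes, for instance, any unbounded distribution supported on the powers of two.

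In this work we show that the large market advantage does not depend on such structure. A distribution can be hard at some market sizes, but it must then be easy at others, and on average it is never harder than the worst Pareto distribution.

\subsection{Our Results and Contribution}

Throughout, $F$ is a distribution over the non-negative reals with finite positive mean. Table~\ref{tab:results} compares our results with earlier ones.

\paragraph{Fixed Price Approximation Guarantees.}
Let $r_{n,k}(F)$ be the ratio between the welfare of the best fixed price and the optimal welfare, with $n$ buyers and $k$ units. If $F$ has atoms, ties at the price may be broken at random. The main theorem of \cite{CLPV} states that, under the extreme value condition,
\[
\apx_k(F)=\liminf_{n\to\infty}r_{n,k}(F)\ge\varphi_k(\alpha),
\]
where $\alpha$ is the tail index of $F$ and $\varphi_k$ is the function in \eqref{eq:phi} below. Write $\varphi_k^*=\min_\alpha\varphi_k(\alpha)$, so that $\varphi_1^*\approx0.7128$.

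For a positive sequence $(r_n)$ and a finite nonempty interval $I$ of positive integers, define
\begin{equation}\label{eq:GM}
L_I=\sum_{n\in I}\frac1n,\qquad \GM_I(r_n)=\exp\Big(\frac1{L_I}\sum_{n\in I}\frac{\log r_n}{n}\Big).
\end{equation}
These weights give essentially the same importance to each order of magnitude of $n$. Our main result, Theorem~\ref{thm:main}, is that for all $F$, $k$ and $I$,
\[
\GM_I\big(r_{n,k}(F)\big)\ge\varphi_k^*\,e^{-12/L_I}.
\]
We also obtain the finer constant $\varphi_k(\alpha)$ as a long-run average, assuming only that $1-F(z)=z^{-\alpha+o(1)}$.

Theorem~\ref{thm:tight} shows that both bounds are tight and that they contain the theorem of \cite{CLPV}. It also shows that the average cannot be replaced by a lower limit, because one fixed distribution has $\apx_k(F)=1-\epsilon_k$ for every $k$. Finally, it determines the size of the large market advantage, which was known to be $o(k^{-1/2})$ \cite{CLPV}. The difference $\varphi_k^*-(1-\epsilon_k)$ is positive for each $k$ and equals $1/(8k)+O(k^{-3/2})$.

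\paragraph{Explicit Prices and Revenue.}
For one unit, there is a universal constant $\theta\approx1.43$ such that the price $T_n$ solving
\[
\theta\,T_n=n\,\EE(X-T_n)^+,\qquad X\sim F,
\]
attains the average welfare guarantee $\varphi_1^*$ for every $F$. The analogous rule for revenue attains the same average guarantee against Myerson's auction (Theorem~\ref{thm:explicit}). It posts a deterministic price and needs no regularity, density or extreme value assumption. The revenue bound in \cite{CLPV} requires the virtual valuations to satisfy the extreme value condition.

\paragraph{Techniques.}
On a logarithmic scale, a distribution becomes a function with slopes in $[0,1]$, and Pareto tails become straight lines. The optimal welfare is then obtained by a convolution, and the fixed price welfare by a sup-convolution. Neither is determined by the local slope. We show that, after passing to an envelope, their \emph{integrals} are controlled by the local slope, with the constants of the Pareto case. For the optimal welfare, we split the convolution into exponential steps, each of which decreases the average of every convex function of the slope. For the fixed price, we use an exact identity along a monotone matching between market sizes and prices.

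\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|c|c|}
\hline
 & Worst case & Extreme value condition, & Any finite-mean $F$,\\
 & over $n$ and $F$ & $n\to\infty$ \cite{CLPV} & long-run average over $n$\\
\hline\hline
Welfare, $k=1$ & $1-1/e$ & $0.712$ & $0.712$ (Thms.~\ref{thm:main}, \ref{thm:explicit})\\
\hline
Welfare, any $k$ & $1-\epsilon_k$ & $\varphi_k^*$ & $\varphi_k^*$ (Thm.~\ref{thm:main})\\
\hline
Revenue, $k=1$ & $1/2$ & $0.712$ & $0.712$ (Thm.~\ref{thm:explicit})\\
\hline
\end{tabular}
\caption{Guarantees of a fixed price relative to the optimal mechanism. In the last row, the extreme value condition is imposed on the virtual valuations. Averages are in the sense of \eqref{eq:GM}.}
\label{tab:results}
\end{table}

\subsection{Related Work}

The closest works are \cite{CPV,CLPV}, to which the model and the functions $\varphi_k$ are due. For dynamic policies in large markets, Kennedy and Kertz \cite{KK} obtained the constant $0.776$. Livanos and Mehta \cite{LM} treated minimization, and Kong and Murthy \cite{KM} treated several units. All of these results assume the extreme value condition.

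Blumrosen and Holenstein \cite{BH} computed the asymptotic revenue of posted prices for power laws. Giannakopoulos, Po\c{c}as and Zhu \cite{GPZ} found tight revenue bounds for $\lambda$-regular distributions, and asked whether the hard distribution has to change with $n$. Theorem~\ref{thm:explicit} shows that no distribution with finite mean keeps the single-unit revenue ratio below $0.712$ for all large $n$. Jin and Li \cite{JL} study anonymous pricing under a different notion of large market.

Our proofs borrow several classical ideas. With $\theta=1$, the price $T_n$ is one of the thresholds of Samuel-Cahn \cite{SC}. The exponential steps come from R\'enyi's representation of order statistics \cite{Renyi}, and our monotonicity argument for them is modeled on entropy inequalities for viscous conservation laws \cite{Lax}. The envelope is a $c$-transform in the sense of optimal transport \cite{Villani}.

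\section{Preliminaries}

We call a distribution $F$ over $[0,\infty)$ \emph{admissible} if its mean is finite and positive. Let $Q(u)=F^{-1}(1-u)$ for $u\in(0,1)$, let $Q(u)=0$ for $u\ge1$, and put
\[
H(q)=\int_0^qQ(u)\dd u .
\]
This function is positive, non-decreasing and concave on $(0,\infty)$. We write
\[
\mu_{n,k}(q)=\EE\min\{\mathrm{Bin}(n,q),k\},\qquad m_k(x)=\EE\min\{\mathrm{Poisson}(x),k\}.
\]

A fixed price policy sells to buyers whose valuation exceeds the price, until the units run out. A buyer whose valuation equals the price is accepted independently, with a probability chosen by the seller. This convention plays no role for the continuous distributions of \cite{CLPV}. If each buyer qualifies with probability $q$, then a served buyer has expected valuation $H(q)/q$. Hence, as in \cite[Proposition~1]{CLPV},
\[
r_{n,k}(F)=\sup_{0<q\le1}r_{n,k}(F,q),\qquad
r_{n,k}(F,q)=\frac{\mu_{n,k}(q)\,H(q)/q}{\sum_{j=1}^k\EE(M_n^j)} .
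\]
Here $M_n^1\ge M_n^2\ge\cdots$ are the order statistics, with $M_n^j=0$ for $j>n$.

For $\alpha\in[1,\infty]$ let
\begin{equation}\label{eq:phi}
\varphi_k(\alpha)=\frac{\Gamma(k)}{\Gamma(k+1-1/\alpha)}\,\sup_{x>0}x^{-1/\alpha}m_k(x),\qquad
\varphi_k^*=\min_{\alpha\in[1,\infty]}\varphi_k(\alpha).
\end{equation}
For $1<\alpha<\infty$ this is the function of \cite[Theorem~1]{CLPV} after a change of variable, and $\varphi_k(1)=\varphi_k(\infty)=1$. Lemma~\ref{lem:w} shows that the minimum is attained at a unique point of $(1,\infty)$.

We say that $F$ has \emph{tail exponent} $\alpha\in[1,\infty]$ if $\log(1-F(z))/\log z\to-\alpha$ as $z\to\infty$, with $\log0=-\infty$. Equivalently, $Q(u)=u^{-1/\alpha+o(1)}$ as $u\to0$.

The extreme value condition asks that $(M_n^1-b_n)/a_n$ have a non-degenerate limit law for some sequences $a_n>0$ and $b_n$. Suppose that an admissible $F$ satisfies it. Let $\alpha$ be the parameter of the limit if it is Fr\'echet, and let $\alpha=\infty$ if it is Gumbel or reversed Weibull. Then $Q$ is regularly varying at zero with index $-1/\alpha$, so $F$ has tail exponent $\alpha$. Moreover, Karamata's theorem gives
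\begin{equation}\label{eq:RV}
\lim_{q\to0}H(cq)/H(q)=c^{1-1/\alpha}\qquad\text{for every }c>0;
\end{equation}
see \cite[Section~1.2 and Appendix~B]{dHF}.

\section{Welfare and Revenue Guarantees in Large Markets}

\subsection{Welfare Guarantees}

The long-run average that takes the place of $\apx_k(F)$ is
\[
\avg_k(F)=\liminf_{N\to\infty}\GM_{\{1,\dots,N\}}\big(r_{n,k}(F)\big).
\]

\begin{theorem}\label{thm:main}
Let $F$ be admissible and let $k$ be a positive integer.
\begin{enumerate}[label=\normalfont(\alph*)]
\item For every finite nonempty interval $I$ of positive integers,
\[
\GM_I\big(r_{n,k}(F)\big)\ge\varphi_k^*\,e^{-12/L_I}.
\]
In particular, $\avg_k(F)\ge\varphi_k^*$ and $\avg_1(F)>0.7127$.
\item If $F$ has tail exponent $\alpha\in[1,\infty]$, then $\avg_k(F)\ge\varphi_k(\alpha)$. In particular, $\avg_k(F)=1$ when all moments of $F$ are finite.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:tight}
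The following holds.
\begin{enumerate}[label=\normalfont(\alph*)]
\item If $F$ is admissible and satisfies the extreme value condition, then $r_{n,k}(F)\to\varphi_k(\alpha)$ as $n\to\infty$, where $\alpha$ is its tail exponent. Thus Pareto distributions attain $\varphi_k^*$ and each $\varphi_k(\alpha)$ with $1<\alpha<\infty$.
\item There is an absolutely continuous admissible $F$, with tail exponent $2$, such that $\apx_k(F)=1-\epsilon_k$ for every $k$.
\item We have $\varphi_k^*>1-\epsilon_k$ for every $k$, and
\[
\varphi_k^*=1-\frac1{\sqrt{2\pi k}}+\frac1{8k}+O(k^{-3/2}).
\]
\end{enumerate}
\end{theorem}

The proofs are in Appendices~\ref{app:main} and~\ref{app:tight}. Theorem~\ref{thm:tight}(a) is essentially the computation of \cite{CLPV}. We include it because it gives $\avg_k(F)=\apx_k(F)$ under the extreme value condition. Theorem~\ref{thm:main}(b) therefore specializes to their bounds for all three extreme value families.

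Theorem~\ref{thm:main}(a) implies the same bound for the weighted arithmetic mean. It also implies that every interval with $L_I\ge12/\varepsilon$ contains a market size with $r_{n,k}(F)\ge(1-\varepsilon)\varphi_k^*$, whatever the distribution. Such intervals are very long, and we have not optimized the constant $12$.

\subsection{Explicit Prices and Revenue Guarantees}

Let $\alpha^*$ minimize $\varphi_1$, let $x^*>0$ solve $x/(e^x-1)=1/\alpha^*$, and define
\begin{equation}\label{eq:theta}
\theta=\frac{x^*}{\alpha^*-1}.
\end{equation}
We show in Lemma~\ref{lem:theta} that $1.425<\theta<1.431$. Write $S(z)=\PP(X\ge z)$ for $X\sim F$.

\begin{theorem}\label{thm:explicit}
There is an absolute constant $C$ with the following property. Let $F$ be admissible, let $k=1$, and let $\rho_n$ be either of the following ratios.
\begin{enumerate}[label=\normalfont(\alph*)]
\item The welfare from selling to the first buyer with valuation above $T_n$, divided by $\EE(M_n^1)$, where $T_n$ is the solution of $\theta T=n\,\EE(X-T)^+$.
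\item The revenue from selling at price $P_n$ to the first buyer with valuation at least $P_n$, divided by the revenue of the optimal auction, where $P_n$ is any maximizer of $zS(z)/(\theta+nS(z))$ over $z\ge0$.
\end{enumerate}
Then $\GM_I(\rho_n)\ge\varphi_1^*\,e^{-C/L_I}$ for every finite nonempty interval $I$ of positive integers. In both cases, no choice of fixed prices achieves a constant larger than $\varphi_1^*$ for all admissible $F$.
\end{theorem}

The proof is in Appendix~\ref{app:explicit}. It uses Myerson's theorem in the following form \cite{Myerson}, \cite[Chapter~3]{Hartline}. Let $\bar R$ be the least non-negative, non-decreasing, concave function on $[0,1]$ with $\bar R(S(z))\ge zS(z)$ for all $z\ge0$. Let $\bar F$ be the law of $\bar R'(U)$, where $U$ is uniform on $(0,1)$. This is the law of the positive part of the ironed virtual valuation. Then the optimal revenue for $F$ equals the optimal welfare for $\bar F$, for all $n$ and $k$. Since $\bar R\le H$, we have $\bar R(0+)=0$. Hence $\bar F$ is admissible, and its function $H$ equals $\bar R$ on $[0,1]$.

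The difficulty with irregular distributions is that a threshold for $\bar F$ may correspond to a lottery over prices for $F$. The price $P_n$ avoids this, because it selects a point where the revenue curve touches $\bar R$. For regular distributions the difficulty does not arise, and any number of units can be treated.

\begin{corollary}\label{cor:regular}
Let $F$ be admissible, absolutely continuous and regular, meaning that $qQ(q)$ is concave on $(0,1)$. For every $k$, the ratios between the best fixed price revenue and the optimal revenue satisfy the bound of Theorem~\ref{thm:main}(a).
\end{corollary}

\begin{proof}
Here $\bar R(q)=qQ(q)$ up to the monopoly quantile, and $\bar R$ is constant afterwards. Since $\mu_{n,k}(q)/q$ is non-increasing, the revenue ratio equals $r_{n,k}(\bar F)$.
\end{proof}

Regularity is needed in Corollary~\ref{cor:regular} when $k$ is large. Let $X$ take the values $2^j$, $j\ge0$, with $S(2^j)=4^{-j}$. A fixed price earns at most $n\tilde R(k/n)$, where $\tilde R(q)=\max_j2^j\min\{4^{-j},q\}$. For $n\ge k$, the optimal revenue is at least $(1-\epsilon_k)\,n\bar R(k/n)$, and $\bar R$ linearly interpolates the points $(4^{-j},2^{-j})$. The quotient $\tilde R/\bar R$ is invariant under $q\mapsto q/4$ and is smaller than one between these points. So the long-run average ratio is at most $c/(1-\epsilon_k)$ for an absolute constant $c<1$, whereas $\varphi_k^*\to1$. We do not determine the optimal revenue constant for irregular distributions when $k\ge2$.

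\appendix

\section{Welfare Guarantees: Proof of Theorem \ref{thm:main}}\label{app:main}

We first rewrite the ratio on a logarithmic scale. Fix $k$, let $Y_j$ denote a sum of $j$ independent standard exponential variables, and set
\[
s_n=\log\frac nk,\qquad w(y)=\log\frac{m_k(ke^y)}{k},\qquad Z=\log\frac{k}{Y_{k+1}}.
\]
Then $w(y)\le\min\{y,0\}$, and the difference between the two sides tends to zero as $|y|\to\infty$. Also $w(0)=\log(1-\epsilon_k)>-1$, $\EE e^Z=1$ and $\EE e^{-Z}\le2$.

A \emph{profile} is a non-decreasing, $1$-Lipschitz function $g:\RR\to\RR$. For a profile $g$, define
\[
A_g(s)=\sup_{t\in\RR}\{g(t)+w(s-t)\},\qquad B_g(s)=\log\EE\,e^{g(s+Z)}.
\]
Both are profiles, and
\begin{equation}\label{eq:crude}
g+w(0)\le A_g\le g,\qquad g-\log3\le B_g\le g+\log2 .
\end{equation}
The bounds on $A_g$ follow from the choice $t=s$ and from $w(y)\le\min\{y,0\}$. Those on $B_g$ follow from $(1+e^{-Z})^{-1}\le e^{g(s+Z)-g(s)}\le1+e^Z$ and Jensen's inequality.

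The \emph{profile of $F$} is $g(t)=t+\log H(e^{-t})$. It is a profile because $H(q)$ is non-decreasing and $H(q)/q$ is non-increasing.

\begin{proposition}\label{prop:poisson}
Let $g$ be the profile of an admissible $F$. For all $n\ge1$ and $t\ge0$,
\[
\big|\log r_{n,k}(F,e^{-t})-\big(g(t)+w(s_n-t)-B_g(s_n)\big)\big|\le n^{-1/2}.
\]
Consequently, $|\log r_{n,k}(F)-(A_g-B_g)(s_n)|\le n^{-1/2}$.
\end{proposition}

\begin{proof}
The sequence $j\mapsto\mu_{j,k}(q)$ starts at zero and has increments $q\,\PP(\mathrm{Bin}(j,q)<k)$. It is therefore non-decreasing and concave, and $\mu_{j,k}(q)\ge\min\{j/n,1\}\,\mu_{n,k}(q)$. If $J$ is Poisson with mean $n$, then $\EE\mu_{J,k}(q)=m_k(nq)$ and $\EE\min\{J/n,1\}=1-\epsilon_n$. Together with Jensen's inequality, this gives
\begin{equation}\label{eq:poisson}
(1-\epsilon_n)\,\mu_{n,k}(q)\le m_k(nq)\le\mu_{n,k}(q).
\end{equation}
The denominator of $r_{n,k}(F,q)$ equals $\int_0^\infty\mu_{n,k}(1-F(z))\dd z$. Replace $\mu_{n,k}(\cdot)$ by $m_k(n\,\cdot)$ in both numerator and denominator. By \eqref{eq:poisson}, the logarithm of the ratio changes by at most $-\log(1-\epsilon_n)\le n^{-1/2}$.

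For $q=e^{-t}$, the new numerator is $k\,e^{g(t)+w(s_n-t)}$. The new denominator is the expected sum of $Q$ over the first $k$ points of a Poisson process of rate $n$ on $(0,\infty)$. Given the next point, which is distributed as $Y_{k+1}/n$, these points form an i.i.d.\ uniform sample below it. So the new denominator is
\[
k\,\EE\,\frac{H(Y_{k+1}/n)}{Y_{k+1}/n}=k\,e^{B_g(s_n)}.
\]
For the last assertion, note that $m_k(nq)H(q)/q$ is non-increasing for $q\ge1$. Thus the supremum defining $A_g(s_n)$ can be restricted to $t\ge0$.
\end{proof}

\subsection{Technical Preliminaries}

For $\gamma\in[0,1]$ define
\[
\kappa(\gamma)=\log\EE e^{\gamma Z}=\log\frac{k^\gamma\,\Gamma(k+1-\gamma)}{\Gamma(k+1)},\qquad
\lambda(\gamma)=\sup_{y\in\RR}\{w(y)-\gamma y\}-\kappa(\gamma).
\]
By \eqref{eq:phi}, $\lambda(\gamma)=\log\varphi_k(1/\gamma)$. This is also the constant value of $A_g-B_g$ for the linear profile $g(t)=\gamma t$. We have $\kappa(0)=\kappa(1)=0$ and, with $\psi$ the digamma function,
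\begin{equation}\label{eq:trigamma}
0<\kappa''(\gamma)=\psi'(k+1-\gamma)<\frac1{k+1/2-\gamma}.
\end{equation}
The last inequality follows by comparing $\psi'(z)=\sum_{j\ge0}(z+j)^{-2}$ with the telescoping sum $\sum_{j\ge0}((z+j)^2-1/4)^{-1}$.

\begin{lemma}\label{lem:w}
The following holds.
\begin{enumerate}[label=\normalfont(\roman*)]
\item The function $w'$ is a decreasing bijection from $\RR$ onto $(0,1)$. With $\gamma=w'(y)$,
\[
\gamma(1-\gamma)\le-w''(y)\le k+1/2-\gamma .
\]
\item The function $\lambda$ is continuous and strictly convex on $[0,1]$, and its minimizer lies in $(0,1)$. With $\gamma=w'(y)$, we have $\lambda(\gamma)=w(y)-\gamma y-\kappa(\gamma)$ and $\lambda'(\gamma)=-y-\kappa'(\gamma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $x=ke^y$, $\pi_j=e^{-x}x^j/j!$, $P_<=\sum_{j<k}\pi_j$ and $P_>=\sum_{j>k}\pi_j$. Then $m_k=xP_<+kP_>$, $m_k'=P_<$ and $m_k''=-\pi_{k-1}$. Therefore
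\[
\gamma=\frac{xP_<}{m_k},\qquad 1-\gamma=\frac{kP_>}{m_k},\qquad -w''=\chi-\gamma(1-\gamma),
\]
where $\chi=x^2\pi_{k-1}/m_k=k(k+1)\pi_{k+1}/m_k$.

The identity $x\pi_{j-1}=j\pi_j$ gives $x(P_<-\pi_{k-1})\le(k-1)P_<$ and $xP_>\ge(k+1)(P_>-\pi_{k+1})$. It follows that
\[
\frac{\chi}{\gamma(1-\gamma)}=\frac\chi\gamma+\frac\chi{1-\gamma}
=\frac{x\pi_{k-1}}{P_<}+\frac{(k+1)\pi_{k+1}}{P_>}\ge(x-k+1)+(k+1-x)=2 .
\]
This is the lower bound on $-w''$. It says that $\log(w'/(1-w'))$ has derivative at most $-1$, which also proves the bijection claim.

For the upper bound, suppose first that $\gamma\ge1/2$. Since $\pi_{k+1}\le P_>$, we have $\chi\le(k+1)(1-\gamma)$, and so
\[
-w''\le(1-\gamma)(k+1-\gamma)\le(k+1-\gamma)/2\le k+1/2-\gamma .
\]
Suppose now that $\gamma<1/2$. We have $\pi_k+\pi_{k+2}=\pi_{k+1}\big(\frac{k+1}x+\frac x{k+2}\big)\ge\pi_{k+1}$, so $m_k\ge2k\pi_{k+1}$. Hence $-w''\le\chi\le(k+1)/2\le k+1/2-\gamma$.

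For (ii), the supremum in the definition of $\lambda$ is a finite, convex, lower semicontinuous function of $\gamma\in[0,1]$, so it is continuous. For $\gamma=w'(y)$ it is attained at $y$, which gives both formulas. By (i) and \eqref{eq:trigamma}, $\lambda''(\gamma)=-1/w''(y)-\kappa''(\gamma)>0$. Finally, $\lambda'$ tends to $-\infty$ at $0$ and to $+\infty$ at $1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}: Integrating over Market Sizes}

The proof rests on two lemmas. The first bounds the optimal welfare. It says that, after integration, every profile can be treated as if it were locally linear.

\begin{lemma}\label{lem:benchmark}
For every profile $g$ and all $a<b$,
\[
\int_a^bB_g(s)\dd s\le\int_a^b\big(g(t)+\kappa(g'(t))\big)\dd t+6 .
\]
\end{lemma}

The second handles the price. It allows the price to be optimized for an auxiliary function $v$ in place of $w$, which we will need in Appendix~\ref{app:explicit}. Let $g$ be a profile. Let $v$ be continuously differentiable and strictly concave, with $0<v'<1$ and $v(y)\le\min\{y,0\}$. Given $a<b$, define
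\begin{equation}\label{eq:envelope}
u(s)=\sup_{t\in\RR}\{g(t)+v(s-t)\},\qquad \hat g(t)=\min_{s\in[a,b]}\{u(s)-v(s-t)\}.
\end{equation}
As with $A_g$, the function $u$ is a profile and $g+v(0)\le u\le g$. For each $t\in\RR$, choose a minimizer $\sigma(t)$ in \eqref{eq:envelope}, and put
\[
y(t)=\sigma(t)-t,\qquad \tau(s)=a+\big|\{t\in[a,b]:\sigma(t)\le s\}\big|,
\]
where $|\cdot|$ is Lebesgue measure.

\begin{lemma}\label{lem:price}
With this notation, the following holds.
\begin{enumerate}[label=\normalfont(\roman*)]
\item The function $\hat g$ is a profile, $\hat g\ge g$, and $\hat g'(t)=v'(y(t))$ for almost every $t$.
\item If $t_1<t_2$, then every minimizer for $t_1$ is at most every minimizer for $t_2$.
\item $\displaystyle\int_a^b\big(\hat g(\tau(s))+w(s-\tau(s))\big)\dd s=\int_a^b\big(\hat g(t)+w(y(t))-y(t)\hat g'(t)\big)\dd t$.
\end{enumerate}
\end{lemma}

For $s\in[a,b]$, the definition of $\hat g$ gives $\hat g(\tau(s))\le u(s)-v(s-\tau(s))$. Also $B_g\le B_{\hat g}$, since $g\le\hat g$. Applying Lemma~\ref{lem:benchmark} to $\hat g$ and subtracting the result from (iii), we obtain
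\begin{equation}\label{eq:master}
\int_a^b\big(u(s)+(w-v)(s-\tau(s))-B_g(s)\big)\dd s\ge\int_a^b\big(w(y)-y\hat g'-\kappa(\hat g')\big)\dd t-6 .
\end{equation}
We deduce the theorem from \eqref{eq:master} before proving the two lemmas.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $g$ be the profile of $F$ and let $I=\{N_1,\dots,N_2\}$. Take $a=s_{N_1}$, $b=s_{N_2+1}$ and $v=w$, so that $u=A_g$. By Lemmas~\ref{lem:price}(i) and~\ref{lem:w}(ii), the integrand on the right of \eqref{eq:master} equals $\lambda(\hat g')$. With $D=A_g-B_g$, Jensen's inequality gives
\[
\int_a^bD(s)\dd s\ge(b-a)\lambda(\bar\gamma)-6,\qquad\text{where }\ \bar\gamma=\frac{\hat g(b)-\hat g(a)}{b-a}.
\]
The function $D$ is $1$-Lipschitz, and $|D|\le2$ by \eqref{eq:crude}. The steps $\delta_n=s_{n+1}-s_n$ satisfy $0\le1/n-\delta_n\le1/(2n^2)$. So Proposition~\ref{prop:poisson} yields
\[
\Big|\frac{\log r_{n,k}(F)}n-\int_{s_n}^{s_{n+1}}D(s)\dd s\Big|\le\frac1{n^{3/2}}+\frac3{2n^2}.
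\]
These errors sum to less than $6$. Therefore
\begin{equation}\label{eq:sum}
\sum_{n\in I}\frac{\log r_{n,k}(F)}n\ge(b-a)\lambda(\bar\gamma)-12 .
\end{equation}
We have $\lambda(\bar\gamma)\ge\log\varphi_k^*$, $\log\varphi_k^*\le0$ and $b-a\le L_I$. This proves (a). The numerical value of $\varphi_1^*$ is checked in Lemma~\ref{lem:theta}.

For (b), we have $H(q)/q\ge Q(q)=q^{-1/\alpha+o(1)}$ as $q\to0$. A matching upper bound follows by integrating $Q$ when $\alpha>1$, and from $H\le\EE X$ when $\alpha=1$. Thus $g(t)/t\to1/\alpha$ as $t\to\infty$. Taking $s=t$ in the definition of $\hat g$ shows that $g\le\hat g\le A_g-w(0)\le g+1$ on $[a,b]$. Hence, for $N_1=1$ and $N_2\to\infty$, we get $\bar\gamma\to1/\alpha$ and $(b-a)/L_I\to1$. The claim follows from \eqref{eq:sum} and the continuity of $\lambda$. If all moments are finite, then $\alpha=\infty$ by Markov's inequality.
\end{proof}

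\begin{proof}[Proof of Lemma \ref{lem:benchmark}]
\emph{The periodic case.} Suppose that $g(t+b-a)=g(t)+\Delta$ for all $t$ and some constant $\Delta$. We prove the inequality without the additive constant.

Let $E_{k+1},E_{k+2},\dots$ be independent standard exponential variables. Put $g_k=g$ and, for $j>k$,
\[
g_j(t)=\log\EE\,e^{g_{j-1}(t+E_j/j)},\qquad \kappa_j(\gamma)=\log\EE\,e^{\gamma E_j/j}=-\log(1-\gamma/j).
\]
These are finite because $j\ge2$. Each $g_j$ is a profile with $g_j(t+b-a)=g_j(t)+\Delta$. Differentiating
\[
e^{g_j(t)}=je^{jt}\int_t^\infty e^{g_{j-1}(z)-jz}\dd z
\]
shows that $p=g_j'$ satisfies $p=j(1-e^{g_{j-1}-g_j})$. Thus $p$ is periodic and Lipschitz, with values in $[0,1]$, and
\begin{equation}\label{eq:step}
g_j-g_{j-1}=\kappa_j(p).
\end{equation}

Differentiating \eqref{eq:step} gives $g_{j-1}'=p-\kappa_j'(p)p'$ almost everywhere. So every convex, continuously differentiable $h$ on $[0,1]$ satisfies
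\[
h(g_{j-1}')\ge h(p)-h'(p)\kappa_j'(p)\,p' .
\]
The last term is the derivative of a periodic Lipschitz function, and it integrates to zero over $[a,b]$. By induction, $\int_a^bh(g_j')\le\int_a^bh(g')$ for all $j$ and all such $h$. We apply this with $h=\kappa_j$ and sum \eqref{eq:step} over $k<j\le J$. With $W_J=\sum_{j=k+1}^JE_j/j$, the result is
\[
\int_a^b\log\EE\,e^{g(t+W_J)-g(t)}\dd t\le\int_a^b\log\EE\,e^{g'(t)W_J}\dd t .
\]
Subtracting a constant $c$ from $W_J$ lowers each side by exactly $c\Delta$. So the inequality also holds with $Z_J=W_J-\log(J/k)$ in place of $W_J$.

By R\'enyi's representation \cite{Renyi}, $e^{-W_J}$ is distributed as the $(k+1)$-th smallest of $J$ independent uniform variables on $(0,1)$. Hence $Z_J\to Z$ in distribution, $\EE e^{-Z_J}\le2$, and $\EE e^{Z_J}=1=\EE e^Z$. In particular, the variables $e^{Z_J}$ are uniformly integrable. Both $e^{g(t+z)-g(t)}$ and $e^{g'(t)z}$ are continuous in $z$ and lie between $(1+e^{-z})^{-1}$ and $1+e^z$. Therefore the two integrands converge as $J\to\infty$, and they stay in $[-\log3,\log2]$. Bounded convergence gives $\int_a^b(B_g-g)\le\int_a^b\kappa(g')$.

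\emph{The general case.} Let $\tilde g$ be the profile that agrees with $g$ on $[a,b]$ and whose derivative has period $b-a$. For $s\in[a,b]$,
\[
e^{B_g(s)}\le e^{B_{\tilde g}(s)}+e^{g(s)}\,\EE\big(e^{Z^+};\,s+Z\notin[a,b]\big),
\]
and $e^{g(s)}\le3e^{B_{\tilde g}(s)}$ by \eqref{eq:crude}. For each value of $Z$, the set of $s\in[a,b]$ with $s+Z\notin[a,b]$ has measure at most $|Z|$. Using $\log(1+z)\le z$, we get
\[
\int_a^b(B_g-B_{\tilde g})\dd s\le3\,\EE\big(|Z|e^{Z^+}\big)=3\,\EE(Z^-)+3\,\EE(Z^+e^Z).
\]
Here $\EE(Z^-)\le\EE(e^{-Z})/e<1$. The gamma density gives $\EE(Z^+e^Z)=\EE\log^+(k/Y_k)$. The function $z\mapsto\log^+(1/z)$ is convex, and $Y_k/k$ is an average of standard exponential variables. So this expectation is at most $\EE\log^+(1/Y_1)\le\int_0^1\log(1/z)\dd z=1$. The periodic case, applied to $\tilde g$, completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:price}]
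(i) For each $s$, the function $t\mapsto u(s)-v(s-t)$ is a profile that dominates $g$. The same is then true of the minimum $\hat g$. The function with $s=\sigma(t)$ touches $\hat g$ from above at $t$, so $\hat g'(t)=v'(\sigma(t)-t)$ wherever $\hat g$ is differentiable.

(ii) Let $\sigma_1$ and $\sigma_2$ be minimizers for $t_1<t_2$. Adding the two optimality inequalities gives
\[
v(\sigma_1-t_1)-v(\sigma_2-t_1)\ge v(\sigma_1-t_2)-v(\sigma_2-t_2).
\]
Since $v'$ is strictly decreasing, this is impossible if $\sigma_1>\sigma_2$.

(iii) Let $\Phi(s,t)=\hat g(t)+w(s-t)$, which is Lipschitz. By (ii), $\sigma$ is non-decreasing. Thus, for $t\in[a,b]$, we have $\sigma(t)\le s$ when $t<\tau(s)$ and $\sigma(t)>s$ when $t>\tau(s)$. Consequently, for $s\in[a,b]$,
\[
\Phi(s,\tau(s))-\Phi(s,s)=\int_a^b\big(\hat g'(t)-w'(s-t)\big)\big(\mathbf 1_{\{\sigma(t)\le s\}}-\mathbf 1_{\{t\le s\}}\big)\dd t .
\]
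Integrate over $s\in[a,b]$ and apply Fubini's theorem. Since $\sigma(t)\in[a,b]$, the right side becomes
\[
\int_a^b\!\int_{\sigma(t)}^t\big(\hat g'(t)-w'(s-t)\big)\dd s\dd t=\int_a^b\big(w(y(t))-w(0)-y(t)\hat g'(t)\big)\dd t ,
\]
where the inner integral is oriented. Adding $\int_a^b\Phi(s,s)\dd s=\int_a^b(\hat g(t)+w(0))\dd t$ gives the identity.
\end{proof}

\section{Tightness: Proof of Theorem \ref{thm:tight}}\label{app:tight}

We need the following continuity property.

\begin{lemma}\label{lem:local}
Let $g$ be the profile of an admissible $F$. Suppose that $n_j\to\infty$ and that $g(s_{n_j}+t)-g(s_{n_j})\to g_\infty(t)$ for every $t$. Then $\log r_{n_j,k}(F)\to A_{g_\infty}(0)-B_{g_\infty}(0)$.
\end{lemma}

\begin{proof}
The profiles $g_j(t)=g(s_{n_j}+t)-g(s_{n_j})$ converge locally uniformly. Since $e^{g_j(Z)}\le1+e^Z$, dominated convergence gives $B_{g_j}(0)\to B_{g_\infty}(0)$.

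For any profile, restricting the supremum that defines $A(0)$ to $|t|\le K$ lowers it by at most $\max\{-w(K),\,-K-w(-K)\}$. This follows from $w(y)\le\min\{y,0\}$, by comparing each $t$ with the nearest point of $[-K,K]$. The bound tends to zero as $K\to\infty$, so $A_{g_j}(0)\to A_{g_\infty}(0)$. Now apply Proposition~\ref{prop:poisson}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tight}]
(a) By \eqref{eq:RV}, Lemma~\ref{lem:local} applies to the whole sequence of market sizes, with $g_\infty(t)=t/\alpha$. The limit is $\lambda(1/\alpha)=\log\varphi_k(\alpha)$.

(b) For $j\ge1$, let $c_j=2^{j^2}$ and $q_j=4^{-j^2}$. Let $F$ spread mass $q_j$ uniformly over the block $[c_j,(1+1/j)c_j]$, and the remaining mass uniformly over $[0,1]$. This distribution is admissible and has tail exponent $2$.

Put $d_j=c_{j+1}q_{j+1}/c_j$, so that $q_{j+1}/d_j=d_j/q_j=2^{-2j-1}$. The blocks after the $j$-th have total mass $o(d_j)$, and they contribute $(1+o(1))c_jd_j$ to the mean. For fixed $z>0$ and large $j$, the rest of the top $zd_j$ of the mass lies in block $j$. Therefore
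\[
H(zd_j)=(1+o(1))\,c_jd_j(1+z).
\]
Fix $k$, let $\beta=w'(0)$, and take $n_j=\lceil k\beta/((1-\beta)d_j)\rceil$. Then Lemma~\ref{lem:local} applies with $g_\infty(t)=\log(1-\beta+\beta e^t)$.

Since $\EE e^Z=1$, we have $B_{g_\infty}(0)=0$. To find $A_{g_\infty}(0)$, we maximize $w(y)+g_\infty(-y)$. Its derivative is $w'(y)-\omega(y)$, where $\omega(y)=g_\infty'(-y)$. Both $w'$ and $\omega$ equal $\beta$ at zero. The function $\log(\omega/(1-\omega))$ has derivative $-1$, while $\log(w'/(1-w'))$ has derivative at most $-1$ by Lemma~\ref{lem:w}(i). Hence $w'\ge\omega$ to the left of zero and $w'\le\omega$ to the right. So $A_{g_\infty}(0)=w(0)$, and $r_{n_j,k}(F)\to1-\epsilon_k$.

The reverse inequality $\apx_k(F)\ge1-\epsilon_k$ is the classic bound. For $n\ge k$, the optimal welfare is at most $nH(k/n)$, and the choice $q=k/n$ earns at least $(1-\epsilon_k)\,nH(k/n)$ by \eqref{eq:poisson}.

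(c) On $(0,1)$ we have $\kappa<0$, and so $\lambda\ge w(0)-\kappa>w(0)$. The minimizer of $\lambda$ lies in $(0,1)$, which gives $\varphi_k^*>1-\epsilon_k$.

Uniformly on $[0,1]$, we have $\kappa''=1/k+O(k^{-2})$. Since $\kappa(0)=\kappa(1)=0$, it follows that
\[
\kappa(\gamma)=-\frac{\gamma(1-\gamma)}{2k}+O(k^{-2}),\qquad \kappa'(\gamma)=\frac{2\gamma-1}{2k}+O(k^{-2}).
\]
By the Berry--Esseen theorem, $\beta=w'(0)=\PP(\mathrm{Poisson}(k)<k)/(1-\epsilon_k)=1/2+O(k^{-1/2})$. Lemma~\ref{lem:w}(ii) at $y=0$ then gives
\[
\lambda(\beta)=\log(1-\epsilon_k)+\frac1{8k}+O(k^{-2}),\qquad \lambda'(\beta)=O(k^{-3/2}).
\]
By convexity, $\lambda(\beta)-|\lambda'(\beta)|\le\log\varphi_k^*\le\lambda(\beta)$. We conclude by exponentiating and using Stirling's formula $\epsilon_k=(2\pi k)^{-1/2}+O(k^{-3/2})$.
\end{proof}

\section{Explicit Prices and Revenue Guarantees: Proof of Theorem \ref{thm:explicit}}\label{app:explicit}

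In this section $k=1$. Thus $s_n=\log n$, $w(y)=\log(1-e^{-e^y})$ and $\kappa(\gamma)=\log\Gamma(2-\gamma)$. Both parts of the theorem follow from one statement about quantiles.

\begin{proposition}\label{prop:rule}
There is an absolute constant $C$ such that the following holds. Let $F$ be admissible and, for each $n$, let $q_n\in(0,1]$ maximize $H(q)/(\theta+nq)$. Then $\GM_I(r_{n,1}(F,q_n))\ge\varphi_1^*e^{-C/L_I}$ for every finite nonempty interval $I$ of positive integers.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:explicit}]
(a) The equation for $T_n$ has a unique solution, which is positive, since $\EE(X-T)^+$ is continuous, non-increasing and positive at zero. For every $q$,
\[
H(q)\le qT_n+\EE(X-T_n)^+=\frac{T_n}n(\theta+nq),
\]
with equality at $q_n=\PP(X>T_n)>0$. So Proposition~\ref{prop:rule} applies, and $\rho_n=r_{n,1}(F,q_n)$.

(b) A maximizer $P_n$ exists because $S$ is upper semicontinuous and $zS(z)\to0$ as $z\to\infty$. Let $V_n>0$ be the maximum value and let $q_n=S(P_n)$. The affine function $V_n(\theta+nq)$ is one of the majorants in the definition of $\bar R$. Hence
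\[
\bar R(q)\le V_n(\theta+nq)\ \text{ for all }q,\qquad \bar R(q_n)\ge P_nq_n=V_n(\theta+nq_n).
\]
Thus $q_n$ maximizes $\bar R(q)/(\theta+nq)$, and $\bar R(q_n)/q_n=P_n$. The revenue of the price $P_n$ is therefore $\mu_{n,1}(q_n)\bar R(q_n)/q_n$. By Myerson's theorem, $\rho_n=r_{n,1}(\bar F,q_n)$, and we apply Proposition~\ref{prop:rule} to $\bar F$.

For optimality, take the Pareto distribution with parameter $\alpha^*$. Its revenue curve is $(1-1/\alpha^*)H$, so its best revenue ratio equals its best welfare ratio. By Theorem~\ref{thm:tight}(a), both converge to $\varphi_1^*$.
\end{proof}

On a linear profile of slope $p$, the rule of Proposition~\ref{prop:rule} chooses $nq_n=\theta(1-p)/p$. This choice is optimal for $p=1/\alpha^*$, but it is not optimal in general. The next lemma shows that the loss at other slopes never brings the ratio below $\varphi_1^*$.

\begin{lemma}\label{lem:theta}
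We have $1.425<\theta<1.431$ and $-0.3386<\log\varphi_1^*<-0.3385$. Moreover, for every $p\in(0,1)$ and $x=\theta(1-p)/p$,
\[
f(p):=\log(1-e^{-x})-p\log x-\log\Gamma(2-p)\ge\log\varphi_1^* .
\]
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:rule}]
Let $g$ be the profile of $F$, let $I=\{N_1,\dots,N_2\}$, and take $a=s_{N_1}$ and $b=s_{N_2+1}$. We use the construction \eqref{eq:envelope} with
\[
v(y)=y-\log(\theta+e^y),
\]
and write $\eta=w-v$. The relation $p=v'(y)$ is equivalent to $e^y=\theta(1-p)/p$. So the integrand on the right of \eqref{eq:master} is $f(\hat g')$, and Lemma~\ref{lem:theta} gives
\begin{equation}\label{eq:rule}
\int_a^b\big(u(s)-B_g(s)+\eta(s-\tau(s))\big)\dd s\ge(b-a)\log\varphi_1^*-6 .
\end{equation}
It remains to pass to integer market sizes. This takes some care, because $q_n$ can jump. All $O(1)$ terms below are bounded by absolute constants.

For $q=e^{-t}$, we have $g(t)+v(s_n-t)=\log\big(nH(q)/(\theta+nq)\big)$. As $H$ is constant on $[1,\infty)$, the point $t_n=-\log q_n$ attains the supremum defining $u(s_n)$. For $N_1\le n\le N_2+1$, it follows that
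\[
u(s_n)-v(s_n-t_n)=g(t_n)\le\hat g(t_n),
\]
so $s_n$ is a minimizer for $t_n$. Let $\bar t_n$ be the point of $[a,b]$ nearest to $t_n$. By Lemma~\ref{lem:price}(ii),
\begin{equation}\label{eq:sandwich}
\bar t_n\le\tau(s)\le\bar t_{n+1}\qquad\text{for }n\in I\text{ and }s_n<s<s_{n+1}.
\end{equation}

Let $\xi(y)=e^y/(1+e^y)$. With $x=e^y$, the derivative $\eta'(y)=x/(e^x-1)-\theta/(\theta+x)$ is $O(x)$ as $x\to0$ and $O(1/x)$ as $x\to\infty$. Hence $|\eta'|\le K\xi'$ for an absolute constant $K$. In particular, $\eta$ is bounded.

Put $\xi_n=\xi(s_n-\bar t_n)$ and $\delta_n=s_{n+1}-s_n$. For $s$ as in \eqref{eq:sandwich}, both $s-\tau(s)$ and $s_n-\bar t_n$ lie in $[s_n-\bar t_{n+1},\,s_{n+1}-\bar t_n]$. Since $0<\xi'\le1/4$, we get
\[
|\xi(s-\tau(s))-\xi_n|\le\xi_n-\xi_{n+1}+\delta_n .
\]
Considering the cases $t_n>b$ and $t_n<a$ also gives
\[
|\xi_n-\xi(s_n-t_n)|\le e^{s_n-b}+e^{a-s_n}=\frac n{N_2+1}+\frac{N_1}n .
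\]
Therefore
\[
\sum_{n\in I}\int_{s_n}^{s_{n+1}}\big|\eta(s-\tau(s))-\eta(s_n-t_n)\big|\dd s
\le K\sum_{n\in I}\delta_n\Big(\xi_n-\xi_{n+1}+\delta_n+\frac n{N_2+1}+\frac{N_1}n\Big).
\]
The right side is $O(1)$. Indeed, $\delta_n$ is decreasing and $\xi_n\in[0,1]$, so summation by parts bounds $\sum_{n\in I}\delta_n(\xi_n-\xi_{n+1})$ by $\delta_{N_1}$. The other sums are bounded because $\delta_n\le1/n$.

The function $u-B_g$ is bounded and $1$-Lipschitz, and $1/n-\delta_n=O(n^{-2})$. Thus \eqref{eq:rule} implies
\[
\sum_{n\in I}\frac1n\big(u(s_n)+\eta(s_n-t_n)-B_g(s_n)\big)\ge L_I\log\varphi_1^*-O(1).
\]
Finally, $u(s_n)+\eta(s_n-t_n)=g(t_n)+w(s_n-t_n)$, and Proposition~\ref{prop:poisson} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:theta}]
\emph{The constants.} Let $d(x)=x/(e^x-1)=w'(\log x)$. By Lemma~\ref{lem:w}(ii), $\lambda'(d(x))=\psi(2-d(x))-\log x$. To five decimal places:
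\[
\begin{array}{c|c|c|c|c}
x & d(x) & \psi(2-d(x)) & \log x & \lambda'(d(x))\\ \hline
0.93 & 0.60606 & -0.06761 & -0.07257 & \phantom{-}0.00496\\
0.94 & 0.60257 & -0.06402 & -0.06188 & -0.00215
\end{array}
\]
Since $\lambda$ is strictly convex, $0.93<x^*<0.94$. By \eqref{eq:theta}, $\theta$ is the value at $x^*$ of the decreasing function $x^2/(e^x-1-x)$. This gives $1.425<\theta<1.431$. Next, $\lambda(d(0.94))=-0.338590$ to six places. By convexity, $\min\lambda$ is smaller than this value by at most $0.0022\cdot0.0035<8\cdot10^{-6}$. This proves the bounds on $\log\varphi_1^*$.

\emph{The range $p\ge1/2$.} Let $y=\log x$, so that $\mathrm dy/\mathrm dp=-1/(p(1-p))$. Then $f=w(y)-py-\kappa(p)$, and
\[
f'(p)=\frac{p-d(x)}{p(1-p)}-y-\kappa'(p).
\]
At $p^*=1/\alpha^*>1/2$, the definition of $\theta$ gives $x=x^*$ and $d(x)=p^*$. Hence $f(p^*)=\lambda(p^*)=\log\varphi_1^*$ and $f'(p^*)=\lambda'(p^*)=0$. It suffices to show that $f$ is convex on $[1/2,1)$.

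Differentiating again, with $c(x)=d(x)-xd'(x)$, we obtain
\begin{equation}\label{eq:second}
p^2(1-p)f''(p)=2d(x)-1+\frac{1-c(x)}{1-p}-p^2(1-p)\psi'(2-p).
\end{equation}
In this range $0<x\le\theta$. The Bernoulli series of $d$ and $c$ then alternate from the quadratic term on, with terms decreasing in absolute value. Thus
\[
d(x)\ge1-\frac x2+\frac{x^2}{12}-\frac{x^4}{720},\qquad 1-c(x)\ge\frac{x^2}{12}-\frac{x^4}{240}.
\]
Using $1-p=x/(\theta+x)$, we get
\[
2d(x)-1+\frac{1-c(x)}{1-p}\ge1-\Big(1-\frac\theta{12}\Big)x+\frac{x^2}4-\frac{\theta x^3}{240}-\frac{x^4}{144}.
\]
This polynomial decreases on $[0,\theta]$, since $\theta/2<1-\theta/12$. Its value at $\theta$ is $1-\theta+\theta^2/3-\theta^4/90>1/5$. On the other hand, \eqref{eq:trigamma} gives
\[
p^2(1-p)\psi'(2-p)\le\frac{p^2(1-p)}{3/2-p}\le\frac3{16},
\]
where the last step is equivalent to $(4p-3)^2(2p+1)\ge0$. So \eqref{eq:second} is positive, as required.

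\emph{The range $p\le1/2$.} For any $\zeta>0$, apply $\log z\le\log\zeta+z/\zeta-1$ with $z=(1-p)/p$. This gives
\[
f(p)\ge f_\zeta(p):=\log(1-e^{-x})-\log\Gamma(2-p)-p\log(\theta\zeta)+p-\frac{1-p}\zeta .
\]
The function $f_\zeta$ is concave on $(0,1/2]$. Indeed, $\log\Gamma$ is convex, and
\[
\log(1-e^{-x})=-\sum_{j\ge1}\frac{e^{j\theta}}j\,e^{-j\theta/p},
\]
where each $e^{-j\theta/p}$ is convex for $p\le j\theta/2$. It is therefore enough to cover $(0,1/2]$ by intervals and to check one $f_\zeta$ at the endpoints of each.

We bound $f_\zeta$ from below by using $\theta=1.425$ in its first term and $\theta=1.431$ in its third. The values of $-\log\Gamma$ at $5/3$, $8/5$ and $3/2$ are $0.10231$, $0.11259$ and $0.12078$, to five places. The resulting lower bounds are as follows, where the value at $p=0$ is a limit.
\[
\begin{array}{c|c|c|c}
\text{interval} & \zeta & \text{left endpoint} & \text{right endpoint}\\ \hline
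(0,1/3] & 3 & -0.3334 & -0.3319\\
{[1/3,2/5]} & 2 & -0.3078 & -0.3336\\
{[2/5,1/2]} & 9/8 & -0.3368 & -0.3369
\end{array}
\]
All six entries exceed $-0.3385$, and hence exceed $\log\varphi_1^*$.
\end{proof}

\end{document}
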